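# Storage scale in a class of associative memories via thermal hidden neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden neurons allow a dense associative memory to be built from pairwise synapses, but its large capacity has been computed with those neurons held at their energy minimum. In this paper we determine the storage scale when they fluctuate thermally. For $N$ binary visible neurons and any even convex pattern potential of finite gain, we prove that the scale is $N/V$, where $V$ is the mean square potential of one unrelated pattern. The law holds at the level of exponents from linear to exponential load, and up to constants for superlinear activations at subexponential load. With thermal hidden neurons, the network of degree $k$ stores $N^{3-4/k}$ patterns instead of $N^{k-1}$, and its exact free energy is that of a Sherrington–Kirkpatrick model with a ferromagnetic term. No Lipschitz activation stores more than order $N^5$, and the thresholded linear unit attains this bound. Exponential storage survives if and only if the activation is silent below a threshold and then jumps. The softmax network drops from exponential capacity to $N/4T$ patterns at temperature $T$.

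## I. Introduction

The Hopfield network stores a number of random patterns proportional to the number $N$ of its neurons [1,2]. Interactions of degree $k$ raise this number to $N^{k-1}$ [3,4], and exponential or softmax interactions make it exponential in $N$ [5–7]. Krotov and Hopfield showed that all these models arise from two layers joined by pairwise synapses, once the hidden layer is eliminated adiabatically [8].

Ota and Taki call this architecture the class $\mathcal H$, and ask what fixes its storage scale [9]. From three representatives, Models A, B and C, they conclude that the hidden Lagrangian does. Their analysis beyond degree two is adiabatic. They observe that thermal hidden neurons make the crosstalk variance diverge at load $N^{k-1}$, and they leave open the phase diagram at finite hidden temperature. For the softmax model, they single out the effect of hidden fluctuations as their main open structural question.

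Rigorous results have so far concerned particular potentials. They include energy barriers for power laws [10], bounds on the retrieval error [11], the glass transition at degree $k$ [12], and the free energy at degree two [13]. Restricted Boltzmann machines with general hidden priors were studied at linear load in [14]. Genovese [15] relates their retrieval to the tail of the prior, through a zero-temperature reduction that discards the fluctuations studied here. Synaptic noise [16,17] and thermal noise in the visible layer [18] have also been considered.

Section III proves one law for the storage scale of a separable hidden layer, adiabatic or not. A signal-to-noise estimate suggests its form. The main task is to show that all barriers disappear above that scale, uniformly in the potential. We then evaluate the law for thermal hidden neurons. Section IV gives the exact free energy of Models A and C at their new scale, and Sec. V treats Model B. The proofs are in the appendices, and Table I summarizes the outcome.

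| Hidden activation | Adiabatic | Thermal |
|---|---|---|
| $h^{k-1}$ | $N^{k-1}$ | $N^{3-4/k}$ |
| $\operatorname{sgn}(h)(\lvert h\rvert-\theta)_+$ | $e^{NI(\theta)}$ | $N^5$, optimal among Lipschitz activations |
| $\operatorname{sgn}(h)(\lvert h\rvert-\theta)_+^\gamma$ | $e^{NI(\theta)}$ | $N^{3+2/\gamma}$ |
| silent below $\theta$, then a jump | $e^{NI(\theta)}$ | $e^{NI(\theta)}$ |
| softmax | exponential [7] | $N/4T$ |

*Table I. Storage scales at low temperature. Here $I(\theta)=\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta)$.*

## II. Preliminaries

### A. Overview of the model

The visible state is $\sigma\in\{\pm1\}^N$. The patterns $\xi^1,\dots,\xi^M$ are independent and uniform on the same set, and each has one hidden neuron. We write $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$ and $m_\mu(\sigma)=R(\xi^\mu,\sigma)$.

The activation $f$ is odd and nondecreasing, with Lagrangian $F(h)=\int_0^hf$ and $F(1)>0$. The energy is

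$$E(\sigma,h)=N\sum_{\mu=1}^M\big[U(h_\mu)-f(h_\mu)\,m_\mu(\sigma)\big],\qquad U(h)=hf(h)-F(h).\tag{1}$$

Model A of [9] is the case $f(h)=h^{k-1}$ with $k$ even, after rescaling. Each $h_\mu$ ranges over a fixed symmetric interval containing $[-2,2]$, on which $\int e^{-|f|}\,dh<\infty$. For power laws this interval is the whole line.

### B. Partition function

Let the hidden neurons equilibrate at inverse temperature $\beta_h$, and put $b=\beta_hN$. Let $\langle\cdot\rangle_0$ be the average with weight $e^{-bU(h)}dh$. Integrating out the hidden layer gives the visible weight $e^{\beta H}$, where

$$H(\sigma)=\sum_\mu\Lambda(m_\mu(\sigma)),\qquad\Lambda(m)=\frac Nb\log\big\langle e^{bmf}\big\rangle_0 .\tag{2}$$

For $\beta_h=\beta$ this is the exact marginal of the Gibbs measure $e^{-\beta E}$. For $\beta_h\ne\beta$ it describes fast hidden neurons in a separate bath. The adiabatic model has $\Lambda=NF$.

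### C. Retrieval criterion

We use the finite-temperature form of Newman's barrier criterion [10]. For each attainable overlap $m\in[0,1]$, let

$$S_m=\{\sigma:m_1(\sigma)=m\},\qquad\varphi(m)=\frac1N\log\sum_{\sigma\in S_m}e^{\beta H(\sigma)}.$$

The pattern $\xi^1$ is *$\delta$-stored* if $\varphi(m_+)\ge\varphi(m_-)+\delta$ for some $0\le m_-\le m_+-\delta$. No restriction is placed on the overlaps with the other patterns.

A stored pattern has an exponential lifetime. Take any chain that preserves the Gibbs measure and flips at most one visible spin per step, and start it in equilibrium conditioned on $m_1>m_-$. It leaves this region within $n$ steps with probability at most $ne^{-\delta N}$.

Retrieval *holds* if, for some $\delta>0$, the pattern is $\delta$-stored with probability tending to one as $N\to\infty$. It *fails* if this probability tends to zero for every $\delta>0$. The capacity is *of order $M_0$* if retrieval holds at low temperature for $M\le cM_0$, and fails at every temperature when $M/M_0\to\infty$. Constants $c,C>0$ do not depend on $N$.

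## III. Separable hidden layers

### A. Storage scale

Let $\Lambda=\Lambda_N$ be any continuous, even, convex function on $[-1,1]$ with $\Lambda(0)=0$, not necessarily of the form (2). We assume an extensive signal and a finite gain:

$$\Lambda(1)\ge\kappa N,\qquad\Lambda'(m)\le K\big(Nm+\sqrt N\big)\quad(0\le m<1),\tag{3}$$

with constants $\kappa,K>0$. We call $\Lambda$ *superlinear* if, for every $K'>0$, the second bound holds with $K'$ on some fixed interval $[0,r]$ for all large $N$.

With $m$ the mean of $N$ independent signs, define

$$V=\mathbb E\,\Lambda(m)^2,\qquad M_*=N/V.$$

**Theorem 1.** *Assume (3).*

*(i) If $M/M_*\to\infty$, retrieval fails at every temperature. Moreover, for each $\delta>0$ there is $c>0$ such that, with probability tending to one,*

$$\varphi(m_-)-\varphi(m_+)\ge c\beta\sqrt{M/M_*}\qquad\text{whenever }0\le m_-\le m_+-\delta .$$

*(ii) For each $\eta\in(0,1)$ there are $c$ and $\beta_0$, depending only on $\eta,\kappa,K$, such that retrieval holds for $\beta\ge\beta_0$ and $M\le cN/V^{1-\eta}$.*

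*(iii) If $\Lambda$ is superlinear and $M_*=e^{o(N)}$, then (ii) holds with $\eta=0$, and for all patterns simultaneously. The capacity is thus of order $M_*$.*

The theorem does not require the crosstalk to be of central-limit type at the load considered. The same second moment governs the polynomial regime, the exponential regime, and all scales in between.

### B. Thermal hidden neurons

Put $\theta=\sup\{h\ge0:f(h)=0\}$ and $f_0=\lim_{h\downarrow\theta}f(h)$. We call $f$ *all-or-none* if $\theta f_0>0$, that is, if it vanishes on an interval and then jumps.

**Theorem 2.** *Let $\Lambda$ be given by (2), with $\beta_h$ bounded away from zero and possibly dependent on $N$.*

*(a) For $f(h)=h^{k-1}$ with even $k\ge4$, the capacity is of order*

$$N\min\{b^{2-4/k},\,N^{k-2}\}.$$

*(b) For every $f$ that is Lipschitz on $[0,2]$, retrieval fails when $M/(Nb^4)\to\infty$. For $f(h)=\operatorname{sgn}(h)(|h|-\theta)_+^\gamma$, with $0<\theta<1$, $\gamma>0$ and $b=e^{o(N)}$, the capacity is of order $Nb^{2+2/\gamma}$.*

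*(c) Fix $\beta_h$. Retrieval holds at some temperature and some load $M=e^{\alpha N}$ with $\alpha>0$ if and only if $f$ is all-or-none. For such $f$ and $\beta_h=\beta$, it holds at low enough temperature when $\alpha<I(\theta)$, and fails at every temperature when $\alpha>I(\theta)$.*

*The required visible temperatures do not depend on $\beta_h$, so the choice $\beta_h=\beta$ is allowed throughout.*

At fixed temperature $b$ is of order $N$, which gives Table I. The exponent $3-4/k$ stays below three however large the degree. Recovering $N^{k-1}$ requires cooling the hidden layer to a temperature of order $N^{1-k/2}$. With a Lipschitz activation, exponential load requires an exponentially small hidden temperature.

**Mechanism.** Near zero overlap,

$$\Lambda(m)\approx\tfrac12N\chi m^2,\qquad\chi=b\langle f^2\rangle_0 .$$

Thermal fluctuations therefore give every idle hidden neuron a linear susceptibility $\chi$, even if $f$ vanishes near the origin. Each pattern acquires a weak pairwise Hebbian term, which limits the load to about $N/\chi^2$. This susceptibility is exponentially small only when activity costs a finite energy $\theta f_0$ per visible neuron.

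## IV. Models A and C

Take $f(h)=h^{k-1}$ with even $k\ge4$. Let $\nu$ be the uniform probability measure on $\{\pm1\}^N$ for Model A, and on the sphere of radius $\sqrt N$ for Model C. The patterns are drawn independently from $\nu$, and $Z=\int e^{\beta H}d\nu$.

With independent standard Gaussian $g_{ij}$, the Sherrington–Kirkpatrick (SK) pressure is

$$\mathcal P(B,t)=\lim_{N\to\infty}\frac1N\,\mathbb E\log\int\exp\Big(\frac B{\sqrt{2N}}\sum_{i,j}g_{ij}\sigma_i\sigma_j+t\sum_i\sigma_i\Big)d\nu .$$

On the cube it is given by the Parisi formula [20,21], recalled in Appendix C. On the sphere [22],

$$\mathcal P(B,t)=\frac12\inf_{0\le q<1}\Big[\frac{B^2}2(1-q^2)+t^2(1-q)+\frac q{1-q}+\log(1-q)\Big].$$

**Theorem 3.** *Fix $\beta$ and $\beta_h$, and let $M/N^{3-4/k}\to\alpha\in(0,\infty)$. For both models, in probability,*

$$\frac{\log Z-\beta M\,\mathbb E\Lambda(m_1)}N\longrightarrow\max_{0\le u\le1}\Big[\mathcal P(B,\beta u^{k-1})-\frac{k-1}k\beta u^k\Big],\tag{4}$$

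*where the subtracted constant does not depend on $\sigma$, and*

$$B=\beta\,\beta_h^{2/k-1}v_k\sqrt\alpha,\qquad v_k=\Big(\frac k{k-1}\Big)^{2-2/k}\frac{\Gamma(2-1/k)}{\Gamma(1/k)}.$$

**Phase diagram.** Formula (4) includes replica symmetry breaking. It has the form of an SK model with a ferromagnetic interaction [23]: the signal keeps degree $k$, while the crosstalk has degree two for every $k$. At equal temperatures, the branch $u=0$ passes from paramagnet to spin glass at $B=1$, that is, at $T_g=(\alpha v_k^2)^{k/4}$.

**The divergent variance.** The variance of the hidden input to a visible neuron, whose divergence was noticed in [9], already diverges beyond $M\approx N^{2-2/k}$. It contributes at leading order only a constant to $H$, and retrieval persists up to the larger scale $N^{3-4/k}$.

## V. Model B

The patterns now have independent standard Gaussian entries, and the visible state is $v\in\mathbb R^N$. The hidden state is a probability vector $(p_\mu)$ of attention weights. Ota and Taki define the model by the measure $e^{-\beta E}\,dv\,dp$, with Lebesgue measure on the simplex and

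$$E=\frac12|v|^2+\frac1\lambda\sum_\mu p_\mu\log p_\mu-\sum_\mu p_\mu\,\xi^\mu\cdot v .$$

They analyze its adiabatic reduction at exponential load. We keep the integral over the attention weights. Let $\rho(p)$ be the Gibbs density of $p_1$, the order parameter of retrieval.

**Theorem 4.** *Fix $\beta,\lambda>0$.*

*(i) Let $M/N\to\alpha\in(0,\beta/4)$. Put $p_+=\frac12\big(1+\sqrt{1-4\alpha/\beta}\big)$ and $g(p)=\frac\beta2p^2+\alpha\log(1-p)$. Uniformly near $p_+$, in probability,*

$$\frac1N\log\frac{\rho(p)}{\rho(p_+)}\longrightarrow g(p)-g(p_+).$$

*The limit has a strict local maximum at $p_+$, so the retrieval state has an extensive barrier.*

*(ii) If $\liminf M/N>\beta/4$, then with probability tending to one $(\log\rho)'\le-cM$ on $[1/M,1)$. There is no retrieval state, and $p_1$ is of order at most $1/M$.*

The capacity is therefore $(1+o(1))\,\beta N/4$, for every attention sharpness $\lambda$. For the measure that defines Model B, the hidden fluctuations do not leave the adiabatic phase diagram intact. The volume of the simplex removes retrieval at every superlinear load.

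## VI. Discussion

The storage scale of a separable hidden layer is fixed by the mean square potential of an idle hidden neuron. In the adiabatic limit this quantity reflects how flat the Lagrangian is near zero. At finite temperature it reflects how easily the neuron fires spontaneously. Power laws, thresholded continuous units and softmax all lose most of their adiabatic capacity, whereas all-or-none units keep it. Step activations were proposed in [19] to obtain distributed representations, and Theorem 2 gives an independent reason to use them.

Three limitations should be kept in mind. First, Theorem 1 fixes the scale and not the critical constant, and the absence of barriers does not exclude shallow local minima. Second, the weights are the random patterns themselves. Learned weights could cancel part of the pairwise crosstalk. Third, Theorems 2–4 concern equilibrium noise with the reference measures of [9]. A different noise model for a separable layer changes $\Lambda$, and Theorem 1 applies to it whenever its hypotheses hold.

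A natural next question is whether a similar law holds for hierarchical networks, in which each hidden layer also receives noise from the one above.

## Appendix A: Details on the storage scale

We condition on $\xi^1$ and change signs so that $\xi^1=(1,\dots,1)$.

### 1. Two estimates for a single pattern

**Lemma 1.** *Let $\Lambda$ be even, with $\Lambda(0)=0$, and nondecreasing and absolutely continuous on $[0,1]$. If it obeys the derivative bound in (3), then $\mathbb E\Lambda^2e^{\Lambda/8K}\le C_0\,\mathbb E\Lambda^2$ with an absolute constant $C_0$.*

*Proof.* Put $y=\sqrt N|m|$ and $\ell(y)=\Lambda(y/\sqrt N)/K$, so that $\ell'\le y+1$. The event $\ell<1$ contributes at most $e\,\mathbb E\ell^2$ to $\mathbb E\ell^2e^{\ell/8}$.

Let $y_*$ be the smallest attainable value with $\ell(y_*)\ge1$, if there is one. Attainable values are $2/\sqrt N$ apart and $\ell'\le2\sqrt N$, so $\ell(y_*)\le5$. For $y\ge y_*$ and $w=y^2-y_*^2$, it follows that

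$$\ell(y)\le5+w/2+\sqrt w\le6+w.$$

Let $P(j)=\mathbb P(Nm=j)$. For attainable $j\ge0$ and $z=(j+1)/(N+1)$,

$$\frac{P(j+2)}{P(j)}=\frac{1-z}{1+z}\le e^{-2z}\le e^{-[(j+2)^2-j^2]/4N}.$$

Hence, for $j\ge j_*=\sqrt Ny_*$ and even $d\ge0$, we have $P(j+d)\le P(j)\,e^{-[(j_*+d)^2-j_*^2]/4N}$. Summing over $j$ gives $\mathbb P(w\ge x\mid y\ge y_*)\le e^{-x/4}$. The event $y\ge y_*$ thus contributes at most $C\,\mathbb P(y\ge y_*)\le C\,\mathbb E\ell^2$. ∎

**Lemma 2.** *For each $\delta\in(0,1)$ there is $c>0$ with the following property for large $N$. If $\Lambda$ is even and convex, $\Lambda(0)=0$, and $|R(\sigma,\sigma')|\le1-\delta$, then*

$$\mathbb E\big[\Lambda(m_2(\sigma))-\Lambda(m_2(\sigma'))\big]^2\ge cV.$$

*Proof.* Call the two overlaps $m$ and $m'$. Given $m$, sampling without replacement shows that $m'$ has mean $Rm$ and variance $(1-m^2)(1-R^2)/(N-1)\le2/N$.

Suppose $|m|\ge4/(\delta\sqrt N)$. By Chebyshev's inequality, $|m'|\le(1-\delta/2)|m|$ with conditional probability at least $1/2$. Convexity then gives $\Lambda(m)-\Lambda(m')\ge\frac\delta2\Lambda(m)$.

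Since $\Lambda^2$ increases with $|m|$, the expectation is at least $\frac{\delta^2}8\,\mathbb P\big(|m|\ge4/(\delta\sqrt N)\big)V$. This probability is bounded below by the central limit theorem. ∎

### 2. Gaussian replacement

The next lemma is a form of Lindeberg's method [24] that uses only one-point moments.

**Lemma 3.** *Let $x_1,\dots,x_n$ be i.i.d. centered random fields, and let $L=\log\int e^{\sum_\mu x_\mu}d\nu$ for a finite measure $\nu$. Put $\mathsf m_p=\sup_\sigma\mathbb E|x_1(\sigma)|^pe^{2|x_1(\sigma)|}$. Define $L^G$ and $\mathsf m_p^G$ likewise for Gaussian fields with the same covariance. Then, for every $p\ge2$,*

$$|\mathbb EL-\mathbb EL^G|\le\tfrac43n(\mathsf m_3+\mathsf m_3^G),\qquad\mathbb E|L-\mathbb EL|^p\le C_p\big[(n\mathsf m_2)^{p/2}+n\mathsf m_2\big].$$

*Proof.* Adding one field $x$ changes $L$ by $W=\log\langle e^x\rangle$, where $\langle\cdot\rangle$ is the Gibbs average of the other fields and is independent of $x$. For $0\le s\le1$, the third derivative of $\log\langle e^{sx}\rangle$ is bounded in absolute value by

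$$8\,\frac{\langle|x|^3e^{sx}\rangle}{\langle e^{sx}\rangle}\le8\langle|x|^3e^{|x|}\rangle\langle e^{|x|}\rangle\le8\langle|x|^3e^{2|x|}\rangle .$$

The last step holds because increasing functions of $|x|$ are positively correlated. The first two Taylor terms of $W$ have expectations determined by the covariance. Replacing the fields one at a time proves the first bound.

Next, $|W|\le\log(1+w)$ with $w=\langle e^{|x|}-1\rangle$. Hence $|W|^p\le C_pw^2\le C_p\langle x^2e^{2|x|}\rangle$. Reveal the fields in order. The $\mu$th martingale difference of $L$ equals that of the corresponding $W$, so its conditional $p$th absolute moment is at most $C_p\mathsf m_2$.

The second bound now follows from the Burkholder–Rosenthal inequality [25], which states that martingale differences $d_\mu$ satisfy

$$\mathbb E\Big|\sum d_\mu\Big|^p\le C_p\Big[\mathbb E\Big(\sum\mathbb E[d_\mu^2\mid\mathcal F_{\mu-1}]\Big)^{p/2}+\sum\mathbb E|d_\mu|^p\Big].\qquad∎$$

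### 3. Strict monotonicity of the crosstalk maximum

The key step is that crosstalk strictly favors smaller overlaps, uniformly in its covariance. Its last part perturbs a Gaussian field by an independent copy, a device familiar from the study of multiple peaks [27].

**Lemma 4.** *Let $Y$ be a centered Gaussian field on $\{\pm1\}^N$ whose covariance depends only on $R$. Suppose that $\mathbb EY_\sigma^2\le N$, and that $\mathbb E(Y_\sigma-Y_{\sigma'})^2\ge c_0N$ whenever $|R(\sigma,\sigma')|\le1-\delta/2$. Put $G(m)=\mathbb E\max_{S_m}Y$. There is $c=c(\delta,c_0)>0$ such that, for large $N$,*

$$G(m_-)\ge G(m_+)+cN\qquad\text{whenever }0\le m_-\le m_+-\delta.$$

*Proof.* By Gaussian concentration, the maximum of $Y$ over any fixed set is within $N^{3/4}$ of its mean, except with probability $2e^{-\sqrt N/2}$. Define

$$\mathcal A=\{\sigma\in S_{m_-}:Y_\sigma\ge G(m_+)-N^{3/4}\}.$$

*Step 1: moving the maximizer.* Let $\tau$ be independent of $Y$, with independent signs of mean $m_-/m_+$. With products taken coordinatewise, the field $\omega\mapsto Y_{\omega\tau}$ has the law of $Y$ and is independent of $\tau$. Let $\omega$ be its maximizer on $S_{m_+}$, with a fixed rule for ties, and put $\sigma=\omega\tau$. Then $R(\sigma,\tau)=m_+$.

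Given this field, the number of positive coordinates of $\sigma$ is a sum of independent Bernoulli variables. Its mean is the integer $N(1+m_-)/2$. An integer mean of such a sum is a mode [26], so $\sigma\in S_{m_-}$ with conditional probability at least $1/(N+1)$.

Put $\pi_N=1/(4N+4)$. We have shown that, with probability at least $2\pi_N$, some $\sigma\in\mathcal A$ has $R(\sigma,\tau)=m_+$. Consequently, on a set of realizations of $Y$ of probability at least $\pi_N$, this event has $\tau$-probability at least $\pi_N$.

*Step 2: counting.* Fix such a realization. Let $\mathcal N\subset\mathcal A$ be a maximal set with pairwise overlaps $|R|\le1-\delta/2$. Each $\sigma\in\mathcal A$ differs from $\pm\sigma'$ in fewer than $\delta N/4$ places, for some $\sigma'\in\mathcal N$. If $R(\sigma,\tau)=m_+$, then $|R(\sigma',\tau)|\ge m_-+\delta/2$.

For a fixed $\sigma'\in S_{m_-}$, the mean of $R(\sigma',\tau)$ is $m_-^2/m_+\in[0,m_-]$. By Hoeffding's inequality, the last event has probability at most $2e^{-N\delta^2/8}$. Therefore

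$$|\mathcal N|\ge\tfrac12\pi_Ne^{N\delta^2/8}.$$

*Step 3: gaining energy.* Let $Y'$ be an independent copy of $Y$. Sudakov's inequality gives $\mathbb E\max_{\mathcal N}Y'\ge c\sqrt{c_0N\log|\mathcal N|}\ge2c_1N$. By concentration, this maximum exceeds $c_1N$ with probability at least $1/2$.

The field $\sqrt{1-\epsilon^2}\,Y+\epsilon Y'$ has the law of $Y$. With probability at least $\pi_N/2$, its maximum on $S_{m_-}$ is at least

$$\sqrt{1-\epsilon^2}\,\big(G(m_+)-N^{3/4}\big)+\epsilon c_1N.$$

This probability exceeds the concentration bound. Since $0\le G\le2N$, we obtain

$$G(m_-)-G(m_+)\ge(\epsilon c_1-2\epsilon^2)N-2N^{3/4}.$$

A small fixed $\epsilon$ completes the proof. ∎

### 4. Proof of Theorem 1(i)

Define

$$X(\sigma)=\sum_{\mu\ge2}\big[\Lambda(m_\mu(\sigma))-\mathbb E\Lambda\big],\qquad Q=\sqrt{(M-1)V/N}.$$

By (3), $V\le C$ and $0\le\Lambda\le2KN$. Thus $M\to\infty$ and $Q\sim\sqrt{M/M_*}\to\infty$. Let $Y$ be the centered Gaussian field with the covariance of $X/Q$. By Lemma 2 it satisfies the hypotheses of Lemma 4. Let $c$ be the resulting constant.

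Fix $A=8/c$, and put $t=A/Q\to0$ and $x_\mu=t[\Lambda(m_\mu)-\mathbb E\Lambda]$. We have $|x_\mu|\le t\max\{\Lambda(m_\mu),\mathbb E\Lambda\}$. Lemma 1 and Jensen's inequality give

$$\mathsf m_2\le Ct^2V,\qquad\mathsf m_3+\mathsf m_3^G=o(t^2V).\tag{A1}$$

For the Gaussian term we used that its variance is at most $t^2V\to0$.

Since $(M-1)t^2V=A^2N$, Lemma 3 shows that

$$\log\sum_{S_m}e^{tX}=\mathbb E\log\sum_{S_m}e^{AY}+o(N)$$

simultaneously for all $m$, with probability tending to one. Each logarithmic sum lies between its largest exponent and that exponent plus $N\log2$. Hence

$$\Big|Q^{-1}\max_{S_m}X-G(m)\Big|\le\frac{N\log2}A+o(N).$$

Lemma 4 now gives $\max_{S_{m_-}}X-\max_{S_{m_+}}X\ge cQN/2$. On $S_m$ we have $H=\Lambda(m)+X+(M-1)\mathbb E\Lambda$, so

$$\varphi(m_-)-\varphi(m_+)\ge\beta(cQ/2-2K)-\log2 .$$

This proves (i). ∎

**Remark 1.** Retrieval also fails without the gain bound, provided $\Lambda\le CN$ and $MV/N^3\to\infty$. In that case $tN\to0$, so $|x_\mu|=o(1)$ uniformly. Then (A1) is immediate, and the rest of the proof is unchanged.

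### 5. Proof of Theorem 1(ii) and (iii)

Let $\epsilon<1/2$, and take $m_+=1$ and $m_-=1-2\lfloor\epsilon N\rfloor/N$. Then $|S_{m_-}|\le e^{N\mathsf s(\epsilon)}$, where $\mathsf s$ is the binary entropy. By convexity, for large $N$,

$$\Lambda(1)-\Lambda(m_-)\ge(1-m_-)\Lambda(1)\ge\kappa\epsilon N.\tag{A2}$$

Fix $\sigma\in S_{m_-}$. For $\mu\ge2$, the differences $\Delta_\mu=\Lambda(m_\mu(\sigma))-\Lambda(m_\mu(\xi^1))$ are i.i.d. and symmetric. Separating the flipped coordinates, the two overlaps are $(a\mp\sqrt\epsilon z)/\sqrt N$. Here $a$ and $z$ are independent, and $\mathbb Ee^{a^2/4},\mathbb Ee^{z^2/4}\le\sqrt2$. By (3),

$$|\Delta|\le2K\sqrt\epsilon\,|z|(|a|+|z|+1)\le4K\sqrt\epsilon\,(1+a^2+z^2).$$

Thus $\mathbb E\exp\big(|\Delta|/16K\sqrt\epsilon\big)\le3$.

Put $t=\eta/(32K\sqrt\epsilon)$. Symmetry, Hölder's inequality and $\mathbb E\Delta^2\le2V$ give

$$\log\mathbb Ee^{t\Delta}\le\frac{t^2}2\mathbb E\Delta^2e^{t|\Delta|}\le\frac{t^2}2(\mathbb E\Delta^2)^{1-\eta}\big(\mathbb E\Delta^2e^{t|\Delta|/\eta}\big)^\eta\le CV^{1-\eta}.\tag{A3}$$

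Choose $\epsilon$ so small that $3\mathsf s(\epsilon)/t\le\kappa\epsilon/2$. This is possible because $\mathsf s(\epsilon)/\sqrt\epsilon\to0$.

If $M\le cN/V^{1-\eta}$ with $c$ small, then $M\log\mathbb Ee^{t\Delta}\le N\mathsf s(\epsilon)$. By Markov's inequality and a union bound,

$$\max_{\sigma\in S_{m_-}}\sum_{\mu\ge2}\Delta_\mu\le3N\mathsf s(\epsilon)/t\le\kappa\epsilon N/2,$$

except with probability $e^{-N\mathsf s(\epsilon)}$. Together with (A2), this yields $\varphi(1)-\varphi(m_-)\ge\beta\kappa\epsilon/2-\mathsf s(\epsilon)$. The pattern is therefore $\epsilon$-stored for large $\beta$, which proves (ii).

For (iii), keep the values of $\epsilon$ and $t$ chosen for $\eta=1/4$. Split $\Lambda=\Lambda_r+\Lambda^r$, where $\Lambda_r=\min\{\Lambda,\Lambda(r)\}$, and split $\Delta=\Delta_r+\Delta^r$ accordingly.

By superlinearity we can fix $r$ so that $\Lambda_r$ obeys the derivative bound with $K'=1/16t$. Since $|\Delta_r|$ is at most the larger of the two values of $\Lambda_r$, Lemma 1 gives $\log\mathbb Ee^{2t\Delta_r}\le CV$.

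The estimate (A3) with $\eta=1/2$ applies to $\Lambda^r$, which vanishes for $|m|\le r$. It gives $\log\mathbb Ee^{2t\Delta^r}\le CNe^{-Nr^2/4}$, which is $o(V)$ because $M_*=e^{o(N)}$.

By the Cauchy–Schwarz inequality, $\log\mathbb Ee^{t\Delta}\le CV$, and the argument above applies for $M\le cN/V$. The exceptional probability survives a union bound over all $e^{o(N)}$ patterns. ∎

## Appendix B: Details on thermal hidden neurons

### 1. General bounds

The potential (2) is even and convex. Define

$$D(m,h)=\int_m^h[f(h)-f(u)]\,du\ge0,\qquad z_b(m)=\int e^{-bD(m,h)}dh .$$

Since $U(h)-mf(h)=D(m,h)-F(m)$, we have

$$\Lambda(m)=NF(m)+\frac Nb\log\frac{z_b(m)}{z_b(0)},\qquad\Lambda'(m)=N\langle f\rangle_m,$$

where $\langle\cdot\rangle_m$ has weight $e^{-bD(m,h)}$.

For $|m|\le1$ and $0<r\le1$, monotonicity gives

$$f(h)\le f(m+r)+D(m,h)/r.$$

Taking $r=1$ and using symmetry shows that $D\ge|f(h)|-f(2)$. Also, $D\le2f(2)|h-m|$ when $|h-m|\le1$. Thus $c/b\le z_b(m)\le C$ for $b\ge1$. For $b\ge2$, Jensen's inequality gives $b\langle D\rangle_m\le2\log(z_{b/2}/z_b)\le C\log b$. It follows that

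$$|\Lambda(m)-NF(m)|\le CN\frac{\log b}b,\qquad\Lambda'(m)\le Nf(m+r)+CN\frac{\log b}{br}.\tag{B1}$$

In particular, $\Lambda\le CN$ and $\Lambda(1)\ge NF(1)/2$ for large $N$.

Suppose that $f(h)\le Lh^{1+a}$ on $[0,2]$, with $a\ge0$. The choice $r=(\log b/b)^{1/(2+a)}$ gives

$$\Lambda'(m)\le2^aLNm^{1+a}+CN\Big(\frac{\log b}b\Big)^{(1+a)/(2+a)}.\tag{B2}$$

For $a>0$ the last term is $o(\sqrt N)$. Then $\Lambda$ is superlinear and satisfies (3) with constants independent of $\beta_h$. This covers the powers in (a) and every activation with $\theta>0$.

Finally, symmetry and $\cosh x\ge1+x^2/2$ give

$$\Lambda(m)\ge\frac Nb\log\Big(1+\tfrac12b^2m^2\langle f^2\rangle_0\Big).\tag{B3}$$

### 2. Proof of Theorem 2

**Power laws.** Substituting $h=b^{-1/k}x$ gives $\Lambda(m)=(N/b)\,\psi(b^{1/k}m)$, where

$$\psi(u)=\log\frac{\int e^{-\frac{k-1}kx^k+ux^{k-1}}dx}{\int e^{-\frac{k-1}kx^k}dx}.$$

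Near zero, $\psi(u)=\frac12v_ku^2+O(u^4)$, since $v_k$ is the mean of $x^{2k-2}$ under the weight in the denominator. At infinity, $\psi(u)\sim u^k/k$ by Laplace's method. As $\psi$ is positive away from zero, $\psi(u)\asymp u^2+u^k$, and so

$$\Lambda(m)\asymp N\big(b^{2/k-1}m^2+m^k\big).\tag{B4}$$

Thus $V\asymp b^{4/k-2}+N^{2-k}$, and Theorem 1 proves (a).

**Lipschitz activations.** Let $L$ be the Lipschitz constant. On $[0,1]$ the function $U$ is $L$-Lipschitz, because $dU=h\,df$. It satisfies $U(0)=0<U(1)$ and $U\le f$.

For large $b$, the set where $1/b\le U\le2/b$ therefore has length at least $1/Lb$, and $f\ge1/b$ on it. Hence $\langle f^2\rangle_0\ge cb^{-3}$. By (B3), $\Lambda(m)\ge cNm^2/b^2$, so $V\ge cb^{-4}$.

Now let $M/(Nb^4)\to\infty$. Passing to subsequences, we distinguish two cases.

If $V>1/N$, then $MV/N^3\to\infty$, and Remark 1 applies.

If $V\le1/N$, put $r_N=\sqrt{\log N/N}$. Since $\mathbb P(|m|\ge r_N)=N^{-1/2+o(1)}$, we have $\Lambda(r_N)\le1$. Convexity gives $\Lambda'\le2/r_N\le2\sqrt N$ on $[0,r_N/2]$. For $m\ge r_N/2$, the bound (B2) with $a=0$ gives $\Lambda'\le CNm$. Thus (3) holds, and Theorem 1(i) applies.

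**Thresholded powers.** For any activation with $\theta>0$,

$$\theta|f(h)|\le U(h)\le|hf(h)|,\qquad2\theta\le z_b(0)\le C.\tag{B5}$$

For the activation in (b), this gives

$$\langle f^2\rangle_0\ge c\int_0^1u^{2\gamma}e^{-2bu^\gamma}du\ge cb^{-2-1/\gamma}.$$

By (B3), $\Lambda(m)\ge cNm^2b^{-1-1/\gamma}$. For $|m|\le\theta/2$, the inequality $\cosh x-1\le x^2e^{|x|}$ gives the matching bound

$$\Lambda(m)\le CNbm^2\int_0^\infty u^{2\gamma}e^{-b\theta u^\gamma/2}du=C'Nm^2b^{-1-1/\gamma}.$$

Larger overlaps contribute at most $CN^2e^{-N\theta^2/8}$ to $V$. Hence $V\asymp b^{-2-2/\gamma}$, and Theorem 1 completes the proof of (b).

**Exponential load.** Suppose first that $\theta f_0=0$. Then $U(h)\le hf(h)\to0$ as $h\downarrow\theta$. For each $\epsilon>0$ there is thus an interval on which $U\le\epsilon$ and $f$ is bounded below by a positive constant. It follows that $\langle f^2\rangle_0\ge c_\epsilon e^{-b\epsilon}$. By (B3), $V\ge e^{-o(N)}$, and Remark 1 excludes every exponential load.

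Suppose next that $\theta f_0>0$. For $b(\theta-|m|)\ge1$, (B5) gives

$$\Lambda(m)\le C\int_{|h|>\theta}e^{-b(\theta-|m|)|f(h)|}dh\le Ce^{-b(\theta-|m|)f_0}.$$

For the remaining $m$ we use $\Lambda\le CN$. The binomial large-deviation bound then yields

$$V\le\exp\Big(-N\min_{0\le m\le\theta}\big[I(m)+2\beta_hf_0(\theta-m)\big]+o(N)\Big).$$

The minimum is positive, and it equals $I(\theta)$ once $2\beta_hf_0\ge I'(\theta)$. Theorem 1(ii), with $\eta$ small, proves both retrieval claims in (c).

Conversely, (B1) gives $\Lambda(m)\ge1$ for $m\ge\theta+\epsilon$ and large $N$. Hence $V\ge e^{-NI(\theta)-o(N)}$, and Theorem 1(i) proves failure for $\alpha>I(\theta)$. ∎

## Appendix C: Details on Models A and C

We prove Theorem 3. The strategy of retaining finitely many condensed patterns, and merging them by concavity in the squared field, is used for the quadratic model in [13].

**SK model in an inhomogeneous field.** Let $p_N(\mathbf t)$ be the finite-size SK pressure with field term $\mathbf t\cdot\sigma$. Uniformly for $|\mathbf t|\le C\sqrt N$,

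$$p_N(\mathbf t)\le\mathcal P\big(B,|\mathbf t|/\sqrt N\big)+o(1),\tag{C1}$$

with asymptotic equality when $\mathbf t$ is a multiple of a pattern. On the sphere this follows from rotation invariance. On the cube, the equality case follows by changing signs.

For the inequality on the cube, let $\zeta$ be a step distribution function on $[0,1]$, and let $\phi_\zeta$ solve

$$\partial_q\phi+\tfrac{B^2}2\big(\phi_{xx}+\zeta(q)\phi_x^2\big)=0,\qquad\phi(1,x)=\log\cosh x .$$

Guerra's interpolation [20], which allows site-dependent fields, gives

$$p_N(\mathbf t)\le\frac1N\sum_i\phi_\zeta(0,t_i)-\frac{B^2}2\int_0^1q\,\zeta(q)\,dq .$$

For a constant field, the infimum of the right side over $\zeta$ is $\mathcal P$ [21].

The bounded function $w=\phi_{xxx}$ solves

$$\partial_qw+\tfrac{B^2}2\big(w_{xx}+2\zeta\phi_xw_x+6\zeta\phi_{xx}w\big)=0,$$

an equation with bounded coefficients. It satisfies $w(q,0)=0$, and $w(1,x)\le0$ for $x\ge0$. The maximum principle gives $w\le0$ on $x\ge0$. Hence $\phi_x/x$ decreases there, and $\phi_\zeta(0,\sqrt x)$ is concave in $x$. Jensen's inequality proves (C1).

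**Non-condensed patterns.** Put $y=\sqrt Nm$, $a_N=\frac12v_kb^{2/k-1}$ and $\Lambda_r=\min\{\Lambda,\Lambda(r)\}$. By (B4),

$$\Lambda_r\le Ca_N(y^2+y^k),\qquad\Lambda_r\le C(a_N+r^{k-2})\,y^2 .$$

In both ensembles $\mathbb Ee^{y^2/4}\le\sqrt2$. Fix $r$ so small that $2\beta\Lambda_r\le y^2/8$ for large $N$. The fields $x_\mu=\beta[\Lambda_r(m_\mu)-\mathbb E\Lambda_r]$ then satisfy $\mathsf m_p+\mathsf m_p^G\le Ca_N^p$ for $p=2,3$. Note that

$$Ma_N^2=O(N),\qquad Ma_N^3=o(N),\qquad M\,\mathbb E(\Lambda-\Lambda_r)\to0.$$

The expansion of $\psi$ and the first bound above show that $\Lambda_r/a_N-y^2\to0$ in $L^2$. In both ensembles, $y(\sigma)^2$ and $y(\sigma')^2$ have covariance $2R^2+O(1/N)$. Therefore, uniformly,

$$M\,\mathbb Ex_\mu(\sigma)x_\mu(\sigma')=\tfrac12NB^2R^2+o(N).$$

This is the SK covariance up to $o(N)$. By Gaussian interpolation, the discrepancy changes the expected logarithm of the partition function by $o(N)$.

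Let $J$ be a set of boundedly many indices, and let $\mathbf t$ depend only on the patterns in $J$. Lemma 3 now gives

$$\log\int e^{\sum_{\mu\notin J}x_\mu+\mathbf t\cdot\sigma}d\nu=Np_N(\mathbf t)+o(N),\tag{C2}$$

uniformly in $J$ and $\mathbf t$, outside an event whose probability decays faster than every power of $N$.

**Lower bound.** For $\mu\ge2$ use $\Lambda\ge\Lambda_r$. For the first pattern, (B1) and convexity give

$$\Lambda(m_1)\ge N\Big(u^{k-1}m_1-\frac{k-1}ku^k\Big)-o(N).$$

Apply (C2) with $J=\{1\}$ and $\mathbf t=\beta u^{k-1}\xi^1$, and choose the best $u$.

**Upper bound.** With probability tending to one, all pairs of patterns have overlap at most $N^{-1/3}$ in absolute value. Put $n=\lceil2/r^2\rceil$. For every $J$ of size $n$ and every $\sigma$, the vector $\mathbf m=(m_\mu)_{\mu\in J}$ then satisfies $|\mathbf m|^2\le1+o(1)$.

Consequently, each $\sigma$ admits a set $J$ of size $n$ outside which $|m_\mu|\le r$, and hence $\Lambda=\Lambda_r$. Inside $J$, by (B1),

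$$\frac1N\sum_{\mu\in J}\Lambda(m_\mu)\le\frac{|\mathbf m|^k}k+o(1)=\max_{|\mathbf u|\le2}\Big[|\mathbf u|^{k-2}\mathbf u\cdot\mathbf m-\frac{k-1}k|\mathbf u|^k\Big]+o(1).$$

Restrict $\mathbf u$ to a $1/N$-net. There are polynomially many pairs $(J,\mathbf u)$, so (C2) holds for all of them with

$$\mathbf t=\beta|\mathbf u|^{k-2}\sum_{\mu\in J}u_\mu\xi^\mu,\qquad|\mathbf t|/\sqrt N=\beta|\mathbf u|^{k-1}+o(1).$$

Summing over the pairs and using (C1) gives the upper bound in (4), with the maximum taken over $u\le2$. Since $\mathcal P$ is $1$-Lipschitz in $t$, values $u>1$ do not increase the maximum. ∎

## Appendix D: Details on Model B

We prove Theorem 4. Write the attention weights as $(p,(1-p)q)$, where $q=(q_\mu)_{\mu\ge2}$ is a probability vector. Let $\mathsf S(q)\in[0,\log M]$ be its entropy, and put $w=\sum_{\mu\ge2}q_\mu\xi^\mu$. The Gaussian integral over $v$ gives

$$\rho(p)\propto(1-p)^{M-2}\int dq\,\exp\Big(\frac\beta\lambda\big[\mathsf s(p)+(1-p)\mathsf S(q)\big]+\frac\beta2\big|p\xi^1+(1-p)w\big|^2\Big).$$

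**Below the threshold.** With probability tending to one, $\xi^\mu\cdot\xi^{\mu'}=N\delta_{\mu\mu'}+o(N)$ for all pairs. The exponent is then

$$\frac{\beta N}2\big[p^2+(1-p)^2|q|^2\big]+o(N),$$

uniformly in $p$ and $q$.

Under the uniform law, each $q_\mu$ has density $(M-2)(1-x)^{M-3}\le Me^{-(M-3)x}$. Since $|q|^2\le\max_\mu q_\mu$,

$$1\le\mathbb E_q\,e^{\beta N(1-p)^2|q|^2/2}\le M^2\qquad\text{if }\tfrac12\beta N(1-p)^2\le M-3.$$

This condition holds near $p_+$, because $\frac\beta2(1-p_+)^2<\beta p_+(1-p_+)=\alpha$. Thus $\log\rho(p)=Ng(p)+\text{const}+o(N)$ there. Finally, $g'(p_+)=0$ and $g''(p_+)=\beta(1-2p_+)/(1-p_+)<0$, which proves (i).

**Above the threshold.** We have

$$\partial_p\tfrac12\big|p\xi^1+(1-p)w\big|^2=p|\xi^1|^2+(1-2p)\,\xi^1\cdot w-(1-p)|w|^2 .$$

For $p\ge1/M$, differentiation under the integral therefore gives

$$(\log\rho)'\le-\frac{M-2}{1-p}+\frac\beta\lambda\log M+\beta p|\xi^1|^2+\beta\max_{\mu\ge2}|\xi^1\cdot\xi^\mu| .$$

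With probability tending to one, $|\xi^1|^2=N+o(N)$ and the maximum is $O(\sqrt{N\log M})=o(M)$. Using $p\le1/(4(1-p))$, we obtain

$$(\log\rho)'\le-\frac{M-\beta N/4-o(M)}{1-p}\le-cM .$$

In particular, the Gibbs probability of $p_1>(1+x)/M$ is at most $e^{-cx}$. This proves (ii). ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] D. J. Amit, H. Gutfreund, and H. Sompolinsky, Ann. Phys. **173**, 30 (1987).

[3] E. Gardner, J. Phys. A **20**, 3453 (1987).

[4] D. Krotov and J. J. Hopfield, Dense associative memory for pattern recognition, arXiv:1606.01164.

[5] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, J. Stat. Phys. **168**, 288 (2017).

[6] H. Ramsauer et al., Hopfield networks is all you need, ICLR (2021).

[7] C. Lucibello and M. Mézard, Phys. Rev. Lett. **132**, 077301 (2024).

[8] D. Krotov and J. J. Hopfield, Large associative memory problem in neurobiology and machine learning, arXiv:2008.06996.

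[9] T. Ota and M. Taki, Phases in a class of associative memories via hidden neurons, arXiv:2609.10976.

[10] C. M. Newman, Neural Networks **1**, 223 (1988).

[11] D. Loukianova, Probab. Theory Relat. Fields **107**, 161 (1997).

[12] A. Bovier and B. Niederhauser, The spin-glass phase-transition in the Hopfield model with p-spin interactions, arXiv:cond-mat/0108235.

[13] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306.

[14] A. Barra, G. Genovese, P. Sollich, and D. Tantari, Phys. Rev. E **97**, 022310 (2018).

[15] G. Genovese, Pattern reconstruction with restricted Boltzmann machines, arXiv:2205.07087.

[16] E. Agliari and G. De Marzo, Tolerance versus synaptic noise in dense associative memories, arXiv:2007.02849.

[17] S. Bhattacharjee and I. Martin, Accuracy and capacity of modern Hopfield networks with synaptic noise, arXiv:2503.00241.

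[18] T. Petrova, E. Polyachenko, and R. State, Thermodynamic approach and saddle-dominated capacity of the LSE dense associative memory, arXiv:2612.18354.

[19] M. Shafiei Kafraj, D. Krotov, and P. E. Latham, A biologically plausible dense associative memory with exponential capacity, arXiv:2601.00984.

[20] F. Guerra, Commun. Math. Phys. **233**, 1 (2003).

[21] M. Talagrand, Ann. Math. **163**, 221 (2006).

[22] M. Talagrand, Probab. Theory Relat. Fields **134**, 339 (2006).

[23] W.-K. Chen, Ann. Inst. H. Poincaré Probab. Statist. **50**, 63 (2014).

[24] S. Chatterjee, Ann. Probab. **34**, 2061 (2006).

[25] D. L. Burkholder, Ann. Probab. **1**, 19 (1973).

[26] J. N. Darroch, Ann. Math. Statist. **35**, 1317 (1964).

[27] J. Ding, R. Eldan, and A. Zhai, Ann. Probab. **43**, 3468 (2015).
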